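# Smoothness of Discrete Chain Graph and Mixed Graph Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine when the strictly positive distributions on a finite product space that obey the Markov property of a graph form a smooth manifold. The class of graphs treated contains all graphs with undirected, directed and bidirected edges, cycles allowed, and all AMP and marginal AMP chain graphs. In this class the model is smooth if and only if two configurations, fans and open loops, are absent. The answer does not depend on the numbers of states, and each smooth model has an explicit global parametrization. A separate criterion for type III completes the classification of smooth models under the four chain graph Markov properties. It also follows that all anterial graph models are smooth, and that a graph with only undirected and directed edges has a smooth model exactly when it is Markov equivalent to an LWF chain graph.

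*Key words:* anterial graphs, chain graphs, conditional independence, contingency tables, curved exponential families, feedback, singularities.

## Introduction

Frydenberg (1990) described the Markov property of a chain graph, now called the LWF property, by attaching a moral graph to each anterior set. He also showed that for positive densities it amounts to a factorization. For contingency tables the factorization makes the model a smooth manifold of known dimension, and this justifies the usual $\chi^2$ tests.

Many other graphical Markov properties have been introduced since. Chain graphs have received other interpretations, among them the AMP property of Andersson, Madigan & Perlman (2001) and its marginal version (Peña, 2014). Directed cycles have been admitted to describe feedback (Spirtes, 1995; Koster, 1996). Ancestral and anterial graphs describe the independences left after marginalizing and conditioning (Richardson & Spirtes, 2002; Sadeghi, 2016). Lauritzen & Sadeghi (2018) gave a common separation criterion for graphs with four kinds of edges; see also Meek & Sadeghi (2026).

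Smoothness does not always survive these extensions. Drton (2009) distinguished four types of chain graph Markov property. Type I, the LWF property, is always smooth, and he proved the same for type IV. For type II, the AMP property, and for type III he gave singular examples. Rudas, Bergsma & Németh (2010), Forcina, Lupparelli & Marchetti (2010) and Evans (2015) obtained sufficient conditions for smoothness from marginal log-linear parameters. Nicolussi & Colombi (2017) found a smooth subclass of type II. Evans & Richardson (2013, 2014) proved smoothness for acyclic directed mixed graphs, and Shpitser (2015) extended their factorization to graphs in which bidirected and undirected edges do not meet. We know of no earlier necessary and sufficient graphical condition for type II, for type III or for graphs with feedback, nor of a proof of smoothness for general anterial graphs.

The present paper settles these cases, for strictly positive distributions on finite state spaces. The main theorem covers a class of mixed graphs that we call admissible, in which only the edges of AMP type are restricted. It shows that the mechanism behind Frydenberg's theory, the removal of one simplicial set at a time from a moral graph, accounts for every smooth model in the class. Where the mechanism fails, the model has a singularity at a distribution with independent coordinates.

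Section 1 introduces the graphs and the two forbidden configurations. Section 2 gives one general criterion for smoothness and one for singularity. In section 3 the Markov property is expressed by moral graphs, and section 4 contains the main theorem and its consequences. Type III is treated in section 5, and the limits of the results are discussed in section 6.

## 1. The mixed graphs

A *mixed graph* $G$ has a finite vertex set $V$ and edges of four kinds: *lines* $u-w$, *arrows* $u\to w$, *arcs* $u\leftrightarrow w$ and *dotted lines* $u\cdots w$. Edges join distinct vertices, and several edges may join the same pair. An arrow $u\to w$ has a *tail* at $u$ and a *head* at $w$, an arc has two heads, and a dotted line has two *dots*. If $u\to w$, then $u$ is a *parent* of $w$ and $w$ is a *child* of $u$. The subgraph induced by $A$ is $G_A$.

Write $u\le w$ if $w$ can be reached from $u$ along lines, dotted lines and forward arrows, and put $ant(A)=\{u: u\le w\text{ for some }w\in A\}$. The classes of mutually reachable vertices are the *components* of $G$. They are partially ordered by $\le$. We call $G$ *admissible* if the following hold.

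**(A1)** If a component $\tau$ contains a dotted line, then all edges within $\tau$ are dotted lines, and no arc joins $\tau$ to $ant(\tau)$.

**(A2)** If $v$ is an end of an arc, then the dotted neighbours of $v$ are pairwise joined by dotted lines.

Every graph without dotted lines is admissible. So are the AMP and marginal AMP chain graphs, with their undirected edges drawn dotted; (A2) is one of the defining conditions in Peña (2014). Throughout sections 1, 3 and 4, $G$ is admissible. A component is called *dotted* if it contains a dotted line, a *feedback component* if it contains an arrow, and *plain* otherwise. A plain component is connected by lines, and no line meets a dotted component.

We use the separation criterion of Lauritzen & Sadeghi (2018). A walk may repeat vertices and edges. Its *sections* are its maximal subwalks consisting of lines, possibly single vertices. An inner section is a *collider* if the two adjoining edges have two heads, or a head and a dot, at the section. All other sections, including those at the ends, are *non-colliders*. A walk is *connecting given $C$* if every collider meets $C$ and no non-collider does. For disjoint sets $A,B,C$, we say that $C$ *separates* $A$ and $B$ in $G$ if no walk from $A$ to $B$ is connecting given $C$. On chain graphs this gives the LWF property when the undirected edges are lines, and the AMP property when they are dotted.

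A set is *closed* if it contains the parents and the line neighbours of its members. It then contains all or none of each component that is not dotted. The smallest closed set containing $A$ is $an(A)$. A closed set is *tight* if it contains every chordless dotted path whose ends it contains. Intersections of tight sets are tight, and so are $\emptyset$, $V$ and all the sets $ant(A)$. We write $t(A)$ for the smallest tight set containing $A$. Without dotted lines, $an(A)=t(A)=ant(A)$.

A *collider walk* is either a single line, or a walk whose first and last edges are not lines and whose inner sections are all colliders. For a closed set $M$, form $G^M$ from $G_M$ by adding a dotted line, where there is none, between any two vertices joined by a dotted path with all inner vertices outside $M$. The *moral graph* $U(M)$ is the undirected graph on $M$ in which distinct vertices are adjacent if a collider walk in $G^M$ joins them. For LWF chain graphs this is Frydenberg's moral graph. If $A$ is tight then $G^A=G_A$, so

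$$U(A)\subseteq U(M)\quad\text{whenever $A$ is tight, $M$ is closed and $A\subseteq M$.}\tag{1}$$

In an undirected graph, the *boundary* of a set consists of its neighbours outside the set. The set is *simplicial* if its boundary is complete. We can now define the two configurations.

* A *fan* is a chordless dotted path together with a vertex that is a parent of some inner vertex of the path and of neither end.
* An *open loop* is a pair $(B,\tau)$, where $B$ is tight and $\tau\subseteq B$ is a feedback component with no child in $B\setminus\tau$, such that $\tau$ is not simplicial in $U(B)$.

*Example.* The smallest fan consists of $x\cdots c\cdots y$ and $a\to c$. It is the singular AMP example of Drton (2009). The graph $a\to c\rightleftarrows d\leftarrow b$ has the open loop $(V,\{c,d\})$, since $a$ and $b$ are not adjacent in $U(V)$. If the two arrows between $c$ and $d$ are replaced by a line, we get a chain graph, and $a$ and $b$ become adjacent in $U(V)$. □

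## 2. Smooth and singular hypotheses

A *state space* is a product $\mathscr X=\times_{v\in V}\mathscr X_v$ of finite sets with at least two elements each. Let $\Delta$ be the simplex of strictly positive distributions on $\mathscr X$, and let $p_M$ denote the margin of $p$ on $M\subseteq V$. A *hypothesis* is a list of statements $A\perp B\mid C$ with $A,B,C$ disjoint. Its *model* is the set of $p\in\Delta$ that satisfy them all.

A model is *smooth at* $p$ if it is an embedded $C^1$ submanifold of $\Delta$ near $p$, and *singular at* $p$ otherwise. It is *smooth* if it is smooth at all its points. Whenever we prove smoothness, the manifold will be real analytic. For positive distributions the pairwise and global Markov properties of an undirected graph agree (Frydenberg, 1990, section 2), and we simply say *Markovian*.

Fix surjections $e_v:\mathscr X_v\to\{-1,1\}$ and a product distribution $\pi\in\Delta$ under which each $e_v$ has mean zero. For binary variables $\pi$ is uniform. Let $H_S$ be the space of functions of $x_S$ that have $\pi$-mean zero in each coordinate in $S$ separately. The functions of $x_M$ form the orthogonal sum in $L^2(\pi)$ of the spaces $H_S$, $S\subseteq M$. Note that $e_S=\prod_{v\in S}e_v$ lies in $H_S$. For $S\subseteq M$ define

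$$\mu_S(p)=\text{the $H_S$-part of }p_M/\pi_M,\qquad \lambda^M_S(p)=\text{the $H_S$-part of }\log(p_M/\pi_M).$$

The *moment* $\mu_S$ is linear in $p$ and does not depend on $M$. The *interaction* $\lambda^M_S$ does depend on $M$.

A statement $A\perp B\mid C$ *constrains $S$ in the margin* $M=A\cup B\cup C$ if $S\subseteq M$ meets both $A$ and $B$. The statement holds if and only if $\lambda_S^M=0$ for all such $S$. A non-empty set that is constrained by no statement of a hypothesis is called *free*.

The next two lemmas are a version of the mixed and hierarchical parametrizations in Bergsma & Rudas (2002). We include the short proofs.

**Lemma 2.1**
*Let $p$ and $q$ be positive distributions on $\mathscr X_M$. If for each non-empty $S\subseteq M$ either $\mu_S(p)=\mu_S(q)$ or $\lambda_S^M(p)=\lambda_S^M(q)$, then $p=q$.*

*Proof.* By orthogonality, and since $\mu_\emptyset=1$,
$$\sum_x (p-q)(\log p-\log q)=\sum_{S\subseteq M}\big\langle \mu_S(p)-\mu_S(q),\ \lambda^M_S(p)-\lambda^M_S(q)\big\rangle=0 .$$
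Each term on the left is positive unless $p(x)=q(x)$. □

**Lemma 2.2**
*Let $M_1,\dots,M_r=V$ be subsets of $V$, and let $M(S)$ be the first of them that contains $S$. For each non-empty $S$ choose one of $\mu_S$ and $\lambda_S^{M(S)}$. The chosen functions define an analytic diffeomorphism of $\Delta$ onto an open subset of $\bigoplus_{S\ne\emptyset}H_S$.*

*Proof.* If $p$ and $q$ have the same image, then $p_{M_k}=q_{M_k}$ by lemma 2.1 and induction on $k$. Indeed, the sets contained in an earlier margin have equal moments.

If a tangent vector $\delta$ at $p$ lies in the kernel of the derivative, the same induction applies. For $M=M_k$, no $H_S$ carries a non-zero part of both $\delta_M/\pi_M$ and $\delta_M/p_M$. Hence $\sum\delta_M^2/p_M=0$ and $\delta_M=0$. The map is therefore an injective analytic immersion between manifolds of equal dimension. □

We need two known facts about an undirected graph $U$ on a set $B$.

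* If $Q$ is simplicial and the positive distribution $q$ is $U$-Markovian, then $q_{B\setminus Q}$ is $U_{B\setminus Q}$-Markovian (Frydenberg, 1990, proposition 2.2).
* For each positive $p$ on $\mathscr X_B$, exactly one positive $U$-Markovian distribution has the same margins as $p$ on all complete sets (Lauritzen, 1996, chapter 4).

**Proposition 2.3**
*Let $\mathscr R$ be a family of subsets of $V$ that contains $\emptyset$ and $V$ and is closed under intersection. For $B\in\mathscr R$ let $U(B)$ be an undirected graph on $B$. Assume that*

(*i*) *$U(A)\subseteq U(B)$ whenever $A\subseteq B$ are in $\mathscr R$;*

(*ii*) *$B\setminus A$ is simplicial in $U(B)$ whenever $A$ is maximal among the proper subsets of $B$ in $\mathscr R$.*

*Let $M(S)$ be the smallest member of $\mathscr R$ containing $S$. Then the set of $p\in\Delta$ such that $p_B$ is $U(B)$-Markovian for all $B\in\mathscr R$ is an analytic submanifold. The moments $\mu_S$, for $S$ non-empty and complete in $U(M(S))$, map it diffeomorphically onto an open set.*

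*Proof.* Order $\mathscr R$ by size. By lemma 2.2 it is enough to show that the model is defined by the equations

$$\lambda_S^{M(S)}(p)=0\quad\text{for all $S$ that are not complete in }U(M(S)).\tag{2}$$

They are clearly necessary. Assume (2), let $B\in\mathscr R$ be non-empty, and assume inductively that $p_A$ is $U(A)$-Markovian for all proper subsets $A\in\mathscr R$ of $B$. Let $q$ be the $U(B)$-Markovian distribution with the same margins as $p_B$ on the complete sets.

Let $A$ be maximal as in (ii). Then $q_A$ is $U(B)_A$-Markovian, and by (i) so is $p_A$. They have the same margins on the complete sets of this graph, so $q_A=p_A$.

Thus $p_B$ and $q$ have the same moment at every $S$ that is complete in $U(B)$ or has $M(S)\neq B$. At every other $S\subseteq B$ both have interaction zero. Lemma 2.1 gives $p_B=q$. □

We turn to singularities. Bergsma & Rudas (2002) observed that interactions of one set in different margins have linearly dependent derivatives at the uniform distribution. This does not make the model singular, since repeated constraints may be redundant, as they are for every undirected graph. The following configuration shows that they are not redundant.

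Let $S_0,\dots,S_m$, $m\ge1$, be free sets such that $S_{k-1}\cap S_k$ is a single vertex $c_k$ for $k=1,\dots,m$, and all other pairs are disjoint. For $i\le j$ put
$$S_{ij}=(S_i\cup\dots\cup S_j)\setminus\{c_{i+1},\dots,c_j\}.$$
We call the sequence a *conflict* if

**(K1)** each $S_{ij}$ with $i<j$ is constrained in some margin containing all of $c_1,\dots,c_m$;

**(K2)** $S_{0m}$ is also constrained in some margin containing none of $c_1,\dots,c_m$.

**Proposition 2.4**
*If a hypothesis has a conflict, then on every state space its model $\mathscr M$ is singular at $\pi$.*

*Proof.* For each constrained set $S$ choose one margin $M(S)$ in which it is constrained. For the sets $S_{ij}$ with $i<j$, choose it as in (K1). Let $\mathscr N\supseteq\mathscr M$ be defined by the equations $\lambda_S^{M(S)}=0$. The derivative of $\lambda^M_S$ at $\pi$ in the direction $\pi f$ is the $H_S$-part of $f$. So near $\pi$ the set $\mathscr N$ is a manifold, with tangent space $\pi\cdot\bigoplus_{S\text{ free}}H_S$ at $\pi$.

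Let $S$ be free and $f\in H_S$. For small $\varepsilon$ the distribution $\pi(1+\varepsilon f)$ belongs to $\mathscr M$. Indeed, for a statement $A\perp B\mid C$ of the hypothesis, either $S\not\subseteq A\cup B\cup C$ and the relevant margin is a product, or $S$ misses one of $A$ and $B$ and the margin factorizes as required. So if $\mathscr M$ were smooth at $\pi$, it would have the same dimension as $\mathscr N$ and would contain a neighbourhood of $\pi$ in $\mathscr N$. We show that it does not.

For $0<\theta<1$ put
$$p_\theta=\pi\prod_{k=0}^m(1+\theta e_{S_k}).$$
Given $M\subseteq V$, divide $\{0,\dots,m\}$ into intervals by cutting between $k-1$ and $k$ whenever $c_k\in M$. Expand the product and sum out the variables outside $M$. A term survives exactly when its index set is a union of such intervals $[i,j]$, each with $S_{ij}\subseteq M$. Hence

$$(p_\theta)_M=\pi_M\prod_{[i,j]}\big(1+\theta^{\,j-i+1}e_{S_{ij}}\big),\tag{3}$$

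where the product is over the intervals of the division with $S_{ij}\subseteq M$. As $S_{0m}\ne\emptyset$, the case $M=\emptyset$ shows that $p_\theta\in\Delta$. The logarithm of a factor in (3) is a constant plus a positive multiple of $e_{S_{ij}}$. So among non-empty sets, the non-zero interactions of $(p_\theta)_M$ are those of the sets occurring in (3).

A constrained set that is not of the form $S_{ij}$ with $i<j$ never occurs there. If $M$ contains all the $c_k$, only the free sets $S_k$ can occur. Hence $p_\theta\in\mathscr N$. In the margin of (K2) the set $S_{0m}$ does occur, so $p_\theta\notin\mathscr M$. Finally, $p_\theta\to\pi$ as $\theta\to0$. □

## 3. The Markov property for mixed graphs

Let $\mathscr M(G)$ be the set of $p\in\Delta$ that satisfy $A\perp B\mid C$ whenever $C$ separates $A$ and $B$ in $G$. We first express this model by moral graphs. The argument follows the pattern of Lauritzen *et al.* (1990) and Richardson & Spirtes (2002).

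**Lemma 3.1**
*Let $A,B,C$ be disjoint subsets of a closed set $M$. The following are equivalent:*

(*i*) *$C$ does not separate $A$ and $B$ in $U(M)$;*

(*ii*) *$G$ has a walk from $A$ to $B$ whose non-colliders miss $C$ and whose colliders lie in $M$.*

*If $M=an(A\cup B\cup C)$, they hold if and only if $C$ does not separate $A$ and $B$ in $G$.*

*Proof.* Assume (i). Take a path in $U(M)$ from $A$ to $B$ that avoids $C$, and replace its edges by collider walks. Each section of the resulting walk is an inner section of one of these collider walks, or consists of vertices of the path. Now replace each added dotted line by a dotted path through $V\setminus M$. The new vertices are non-colliders outside $C$, so (ii) holds.

Conversely, take a walk as in (ii). Its end sections and colliders lie in $M$. If a section has a tail on one side, follow that arrow along the walk. The next section receives a head, so it is an end section or a collider, or it has a tail on its far side. Continuing, we reach a section in $M$. Since $M$ is closed, the section we started from lies in $M$. Every section outside $M$ therefore has two dots, and is a single vertex.

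Consider a maximal run of vertices outside $M$, lying between $u,w\in M$. If $u\ne w$, replace it by the dotted line $u\cdots w$ of $G^M$. If $u=w$, delete it and merge the two visits to $u$. In the latter case, if $u\in C$, both visits were colliders, so the merged visit has two heads. We obtain a walk in $G^M$ whose non-colliders miss $C$. List the vertices of its non-colliders in order. Consecutive ones are equal or adjacent in $U(M)$, which proves (i).

Now let $M=an(A\cup B\cup C)$. A connecting walk satisfies (ii). Conversely, choose a walk as in (ii) with as few colliders missing $C$ as possible, and suppose that $v$ lies in such a collider. There is a path of lines and forward arrows from $v$ to a vertex $w\in A\cup B\cup C$, meeting this set only at $w$.

If $w\in A$, replace the part of the walk before $v$ by the reversed path. The new sections, including the one at $v$, are non-colliders missing $C$. The case $w\in B$ is symmetric. If $w\in C$, insert at $v$ the path followed by its reverse. The section at $w$ is then a collider meeting $C$, and any other section created has a tail and misses $C$. In each case the number of colliders missing $C$ has decreased, a contradiction. So the walk is connecting. □

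**Corollary 3.2**
*A distribution $p\in\Delta$ belongs to $\mathscr M(G)$ if and only if $p_M$ is $U(M)$-Markovian for every closed set $M$.*

*Proof.* If $u,w$ are not adjacent in $U(M)$, then by the lemma $M\setminus\{u,w\}$ separates them in $G$. Conversely, if $C$ separates $A$ and $B$ in $G$, it separates them in $U(an(A\cup B\cup C))$. □

We therefore take as the hypothesis of $G$ the statements $u\perp w\mid M\setminus\{u,w\}$, with $M$ closed and $u,w$ not adjacent in $U(M)$. A subset of a closed set $M$ is constrained in $M$ exactly when it is not complete in $U(M)$.

**Lemma 3.3**
*If $G$ has no fan, then corollary 3.2 holds with "tight" in place of "closed".*

*Proof.* Let $M$ be closed but not tight. There is a chordless dotted path with ends $x,y\in M$ whose set $Q$ of inner vertices is non-empty and disjoint from $M$. No line meets $Q$, by (A1), and no arc meets $Q$, by (A2). As there is no fan, each parent of a vertex of $Q$ is a parent of $x$ or $y$. Hence $M'=M\cup Q$ is closed. By induction on $|V\setminus M|$ it suffices to show that $p_M$ is $U(M)$-Markovian whenever $p_{M'}$ is $U(M')$-Markovian.

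Let $u,w\in M$ be distinct, and suppose that $C=M\setminus\{u,w\}$ does not separate them in $U(M')$. Take a walk as in lemma 3.1(ii) for $M'$. Replace each passage along an arrow $a\to q$, $q\in Q$, by the arrow from $a$ to $x$ or $y$ and the part of the dotted path from that end to $q$. No visit to $Q$ now has a head, so all such visits are non-colliders outside $C$. The new visits to $x$ and $y$ are colliders in $M$, and the other sections keep their status. By lemma 3.1 for $M$, the vertices $u$ and $w$ are adjacent in $U(M)$. So every pairwise statement of $U(M)$ is a separation in $U(M')$. □

## 4. Smoothness of mixed graph models

We start by verifying the second assumption of proposition 2.3.

**Lemma 4.1**
*Suppose that $G$ has no fan and no open loop. If $B$ is tight and $A$ is a maximal proper tight subset of $B$, then $B\setminus A$ is simplicial in $U(B)$.*

*Proof.* Among the components meeting $B\setminus A$, choose $\tau$ maximal with respect to $\le$, and put $Q=\tau\cap(B\setminus A)$. A child in $B$ of a vertex of $Q$ is not in the closed set $A$, so it lies in $Q$. If $\tau$ is not dotted then $Q=\tau$, and if $\tau$ is dotted then no line meets it. So $B\setminus Q$ is closed. It is tight because on each component it agrees with $A$ or with $B$. Therefore $A=B\setminus Q$.

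If $\tau$ is a feedback component, the conclusion holds because $(B,\tau)$ is not an open loop.

Suppose that $\tau$ is plain. A collider walk in $G_B$ from $A$ to $\tau$ first enters $\tau$ with a head. Stop two such walks at their first entries, and join them by a path of lines in $\tau$. The result is a collider walk, so the boundary of $\tau$ is complete.

Finally suppose that $\tau$ is dotted, so that $Q$ has no children in $B$. Let $Q'\subseteq Q$ be non-empty, and suppose that its dotted neighbours in $B\setminus Q'$ are pairwise joined by dotted lines. A chordless dotted path with ends in $B\setminus Q'$ lies in $B$ and cannot enter $Q'$. So $B\setminus Q'$ is tight, and maximality of $A$ gives $Q'=Q$. We apply this three times.

1. Let $Q'$ be a connected component of $G_Q$. Its dotted neighbours in $B\setminus Q'$ lie in $A$. If two of them were not adjacent, a shortest path between them through $Q'$ would contradict the tightness of $A$. So $Q$ is connected, and its set $K$ of dotted neighbours in $A$ is complete.
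2. If $q\in Q$ is an end of an arc, take $Q'=\{q\}$. By (A2), $Q=\{q\}$.
3. Let $a$ have a child in $Q$ but none in $K$, and let $Q'$ be a connected component of the children of $a$ in $Q$. Its dotted neighbours in $B\setminus Q'$ are not children of $a$, so two non-adjacent ones would give a fan. Hence $a$ is a parent of every vertex of $Q$.

Let $u$ be in the boundary of $Q$ in $U(B)$. Stop a collider walk from $u$ to $Q$ at its first vertex in $Q$. Its last edge is an arrow from $u$, an arc, or a dotted line from $K$. By 2 and 3, one of the following holds:

(a) for every $q\in Q$, some collider walk from $u$ ends with a head at $q$;

(b) for some $k\in K$, either $u=k$ or some collider walk from $u$ ends with a head at $k$.

Take two distinct boundary vertices. If both are of type (a), join their walks at any $q\in Q$. If both are of type (b), their vertices in $K$ are equal or joined by a dotted line. If the types differ, use a dotted line from $k$ to $Q$. In every case each new inner section has two heads, or a head and a dot. We obtain a collider walk between the two vertices. □

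Next we show that each forbidden configuration gives a conflict.

**Lemma 4.2**
*If $G$ has a fan, then its hypothesis has a conflict.*

*Proof.* Take a fan whose path $c_0,c_1,\dots,c_{m+1}$ is as short as possible. Its extra vertex $a$ is then a parent of all of $c_1,\dots,c_m$. Put
$$S_0=\{a,c_0,c_1\},\qquad S_k=\{c_k,c_{k+1}\}\quad(1\le k\le m).$$
These sets are free, since $a\to c_1\cdots c_0$ is a collider walk and all other pairs within them are joined by edges.

Let $\tau$ be the component of the path and $T=ant(\tau)$. By (A1), the only edges of $G_T$ meeting $\tau$ are its dotted lines and arrows into $\tau$ from outside. Hence two vertices of $\tau$ are adjacent in $U(T)$ only if a dotted line joins them. For $i<j$ the set $S_{ij}$ contains the non-adjacent pair $c_i,c_{j+1}$, so it is constrained in $T$. This is (K1).

The set $M=(T\setminus\tau)\cup\{c_0,c_{m+1}\}$ is closed. The neighbours of $c_0$ in $U(M)$ are $c_{m+1}$ and the parents of $c_0$ and $c_{m+1}$. They do not include $a$. So $S_{0m}=\{a,c_0,c_{m+1}\}$ is constrained in $M$, which is (K2). □

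**Lemma 4.3**
*If $G$ has an open loop $(B,\tau)$, then its hypothesis has a conflict.*

*Proof.* The set $\tau$ is connected in $U(B)$ and has two non-adjacent boundary vertices. So $U(B)$ has a chordless path $c_0,c_1,\dots,c_{m+1}$, $m\ge1$, with ends outside $\tau$ and inner vertices in $\tau$.

For $0\le k\le m$ choose a collider walk $\omega_k$ in $G_B$ between $c_k$ and $c_{k+1}$, and traverse it from an end that lies in $\tau$. Let $Z_k$ consist of the first vertex of each inner section that lies outside $\tau$. Put
$$S_k=\{c_k,c_{k+1}\}\cup Z_k .$$

*The set $S_k$ is free.* A closed set $M\supseteq S_k$ contains $\tau$, and hence all of $\omega_k$. Initial parts of $\omega_k$ are collider walks from its starting vertex to every other vertex of $S_k$. Now let $z\in Z_k$, and consider the edge by which $\omega_k$ enters the section of $z$. It has no tail at $z$. A tail at its other end would have to be at the starting vertex, but $\tau$ has no child in $B\setminus\tau$. So the edge is a dotted line or an arc.

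If it is dotted, the section is $z$ alone, and we continue from $z$ along $\omega_k$. If it is an arc, we go from $z$ back along the arc, return to $z$, and continue along $\omega_k$. Either way we get a collider walk in $G_M$ from $z$ to each later chosen vertex and to the final vertex. So $S_k$ is complete in $U(M)$.

*The intersections are as required.* Each $S_k$ is complete in $U(B)$ and the path is chordless. So $S_k$ contains no vertex of the path other than $c_k$ and $c_{k+1}$. Suppose that $z\in Z_i\cap Z_j$ with $i<j$. Follow $\omega_i$ from $c_i$ to the chosen visit to $z$, and then $\omega_j$ from its chosen visit to $z$ on to $c_{j+1}$. This is a collider walk unless two dots meet at $z$.

If two dots do meet, the edge of $\omega_i$ leading from $z$ towards $c_{i+1}$ has a head at $z$. It is not an arrow, for its tail would be at $c_{i+1}\in\tau$. So it is an arc, and inserting a passage out and back along it gives a collider walk. In both cases $c_i$ and $c_{j+1}$ are adjacent in $U(B)$, which is impossible. So the sets $Z_k$ are disjoint.

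For $i<j$ the set $S_{ij}$ contains $c_i$ and $c_{j+1}$, so it is constrained in $B$. This is (K1). The set $B\setminus\tau$ is tight and contains $S_{0m}$, and by (1) the vertices $c_0,c_{m+1}$ are not adjacent in $U(B\setminus\tau)$. This is (K2). □

We have arrived at the main result. Let $\mathscr S(G)$ be the family of non-empty sets $S\subseteq V$ that are complete in $U(t(S))$.

**Theorem 4.4** (*Smoothness of mixed graph models*)
*For an admissible mixed graph $G$ the following are equivalent:*

(*i*) *$G$ has no fan and no open loop;*

(*ii*) *$\mathscr M(G)$ is smooth on every state space;*

(*iii*) *$\mathscr M(G)$ is smooth on some state space;*

(*iv*) *for binary variables, $\mathscr M(G)$ is smooth at the uniform distribution.*

*If they hold, $\mathscr M(G)$ is an analytic submanifold of $\Delta$, the moments $\mu_S$, $S\in\mathscr S(G)$, map it diffeomorphically onto an open set, and*

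$$\dim\mathscr M(G)=\sum_{S\in\mathscr S(G)}\ \prod_{v\in S}(|\mathscr X_v|-1).\tag{4}$$

*Proof.* Assume (i). By lemma 3.3 the model is defined by the moral graphs of the tight sets. By (1) and lemma 4.1, proposition 2.3 applies to this family. This gives (ii) and the final assertions. Clearly (ii) implies (iii) and (iv). If (i) fails, then by lemmas 4.2 and 4.3 and proposition 2.4 the model is singular at $\pi$ on every state space, so (iii) and (iv) fail. □

AMP and marginal AMP chain graphs have no feedback components, so only fans matter.

**Corollary 4.5**
*An AMP or marginal AMP chain graph has a smooth model if and only if, for each vertex $a$, every connected component of the children of $a$ is simplicial. Here connectedness and simpliciality refer to the graph formed by the undirected (dotted) edges.*

*Example.* Take the dotted path $c\cdots d\cdots e\cdots f$, with arrows from $a$ to $c,d,e$ and from $b$ to $d,e,f$. There is no fan, and for binary variables (4) gives dimension 26. Deleting the arrow $a\to c$ creates a fan and makes the model singular. □

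The chain mixed graphs of Sadeghi (2016), which include the anterial graphs, have neither dotted nor feedback components. He showed that they represent all independence structures obtained from LWF chain graphs by marginalizing and conditioning.

**Corollary 4.6**
*Every chain mixed graph, and in particular every anterial graph, has a smooth model with dimension* (4).

Frydenberg began with arbitrary graphs of lines and arrows, and then excluded directed cycles. The next result shows that no smooth model is lost by this exclusion. Two graphs are *Markov equivalent* if they have the same separations.

**Corollary 4.7**
*A graph with only lines and arrows has a smooth model if and only if it is Markov equivalent to an LWF chain graph.*

*Proof.* Chain graph models are smooth. Conversely, let $\mathscr M(G)$ be smooth. For a component $\tau$, let $\Pi(\tau)$ be the set of its parents outside $\tau$. Let $E(\tau)$ consist of the pairs joined by an edge within or into $\tau$, together with the pairs of parents of a common line-connected subset of $\tau$. For closed $B$, the edge set of $U(B)$ is the union of the sets $E(\tau)$, $\tau\subseteq B$.

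The boundary of $\tau$ in $U(ant(\tau))$ is $\Pi(\tau)$. It is complete there, by definition if $\tau$ is plain and by theorem 4.4 otherwise. By (1) it is complete in $U(B)$ for every closed $B\supseteq\tau$.

Form $G'$ by drawing a line for each pair of $E(\tau)$ within $\tau$, and an arrow into $\tau$ for each pair of $E(\tau)$ with exactly one vertex in $\tau$. Then $G'$ is a chain graph with the same components, the same sets $\Pi(\tau)$ and the same closed sets as $G$. Its moral graph on $B$ consists of the pairs in $E(\tau)$ and the pairs within $\Pi(\tau)$, for $\tau\subseteq B$, and so equals $U(B)$. By lemma 3.1 the two graphs have the same separations. □

We end the section with the cost of checking the criterion.

**Proposition 4.8**
*For admissible graphs in which no arc meets a feedback component, smoothness can be decided in polynomial time. For admissible graphs in general it is coNP-complete, already for graphs with only arrows and arcs.*

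*Proof.* Fans are found by the test in corollary 4.5. Suppose that no arc meets the feedback component $\tau$. For every tight $B\supseteq\tau$ in which $\tau$ has no outside child, the boundary of $\tau$ in $U(B)$ is the set of its outside parents. By (1) it suffices to test $B=t(\tau)\subseteq ant(\tau)$. This set is found by repeatedly adding parents, line neighbours, and shortest dotted paths through the complement between non-adjacent members. Adjacency in $U(B)$ is a reachability problem. This proves the first assertion. In general a fan or an open loop can be verified in polynomial time, so the problem is in coNP.

For hardness we adapt the forbidden pairs reduction of Gabow, Maheshwari & Osterweil (1976). Take a formula in conjunctive normal form. For each occurrence $x$ of a literal, make a feedback component $x^0\rightleftarrows x^1$. Call $x$ and $y$ *linked* if they lie in consecutive clauses or are complementary. For linked $x,y$ draw $x^0\leftrightarrow y^0$ and $x^1\leftrightarrow y^1$. If they are complementary, also draw $x^0\leftrightarrow y^1$ and $x^1\leftrightarrow y^0$. Add vertices $a$ and $b$, with $a\to x^0$ for all $x$ in the first clause and $b\to x^1$ for all $x$ in the last.

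Let $B$ be tight, and let $Y$ be a connected component, under linking, of the occurrences present in $B$. The vertices belonging to $Y$ form a complete set in $U(B)$. They are all adjacent to $a$ if $Y$ meets the first clause, they are all adjacent to $b$ if $Y$ meets the last, and they have no other neighbours. So an open loop exists exactly when, for some $B$, some $Y$ meets both these clauses and $a,b$ are not adjacent in $U(B)$.

Such a $Y$ has no complementary pair, since a crossing arc would give a collider walk from $a$ to $b$. It therefore meets every clause and yields a satisfying assignment. Conversely, given a satisfying assignment, form $B$ from $a$, $b$ and one true occurrence in each clause. No crossing arc is present, so $a$ and $b$ are not adjacent in $U(B)$. Thus the model is smooth if and only if the formula is unsatisfiable. □

## 5. Chain graphs of type III

Of the four types in Drton (2009), types I and IV are always smooth and type II is settled by corollary 4.5. Type III is not defined by the separation criterion of section 1, but the tools of section 2 still apply.

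Let $G$ be a chain graph. Fix a chain component $\tau$ and let $\Pi$ be its set of parents. For $\sigma\subseteq\tau$, let $Nb(\sigma)$ consist of $\sigma$ and its neighbours in $\tau$. For $a\in\Pi$, let $N_a$ be the set of vertices of $\tau$ that are not children of $a$. Distances are measured in $G_\tau$.

Order the chain components so that arrows point forward, and let $W$ be the union of those before $\tau$. The *type III model* is defined by the following statements, for all $\tau$:

**(B0)** $\tau\perp W\setminus\Pi\mid\Pi$;

**(B1)** $\sigma\perp\sigma'\mid\Pi$ for disjoint $\sigma,\sigma'\subseteq\tau$ with no edge between them;

**(B2)** $\sigma\perp a\mid (Nb(\sigma)\setminus\sigma)\cup(\Pi\setminus\{a\})$ for $a\in\Pi$ and $\sigma\subseteq N_a$.

For positive distributions these are equivalent to conditions (C1), (C2b) and (C3a) of Drton (2009). Indeed, (C1) together with the case $\sigma=\tau$ of (C3a) says that $p=\prod_\tau p(x_\tau\mid x_\Pi)$, which is (B0). Given this, (C2b) is (B1), and (C3a) is (B2) taken one parent at a time.

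**Theorem 5.1**
*On any state space, the type III model of a chain graph is smooth if and only if every chain component $\tau$ satisfies the following:*

(*i*) *any two adjacent vertices $v,w\in\bigcup_{a\in\Pi}N_a$ have $Nb(v)=Nb(w)$;*

(*ii*) *for each $a\in\Pi$, no two vertices of $N_a$ are at distance 2 or 3.*

*Otherwise the model is singular at $\pi$.*

*Proof.* We begin with necessity. A set $S\subseteq\tau\cup\Pi$ meeting $\tau$ is constrained in just two ways. It is constrained in $(S\cap\tau)\cup\Pi$, and possibly in larger margins, if $S\cap\tau$ is disconnected. It is constrained in $Nb(\sigma)\cup\Pi$ if $S\cap\tau\subseteq Nb(\sigma)$, the set $\sigma$ meets $S$, and $\sigma\subseteq N_a$ for some $a\in S\cap\Pi$. In particular, connected subsets of $\tau$ are free, and so is $\{a,c\}$ whenever $a\to c$.

Assume that the model is smooth at $\pi$, so that there is no conflict. We exclude four configurations. Each would give a conflict with $m=1$ and $c_1=c$.

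1. *Adjacent $v,w\in N_a$, and a child $c\in\tau$ of $a$ adjacent to $w$ but not to $v$.* Take $S_0=\{a,c\}$ and $S_1=\{c,w,v\}$. The set $\{a,v,w\}$ is constrained in $Nb(\{v,w\})\cup\Pi$, which contains $c$, and in $Nb(v)\cup\Pi$, which does not.

2. *Distinct non-adjacent $v,w\in N_a$ with a common neighbour $c$ that is a child of $a$.* Take the same $S_0$ and $S_1$. Now $\{a,v,w\}$ is constrained in $Nb(\{v,w\})\cup\Pi$ and in $\{v,w\}\cup\Pi$.

By 1, a child of $a$ in $\tau$ is adjacent to all or none of each connected component of $N_a$. Each such component has an adjacent child, because $\tau$ is connected and $N_a\ne\tau$. By 2 the component is therefore complete. It follows that adjacent vertices of $N_a$ have the same set $Nb$, and that no two vertices of $N_a$ are at distance 2.

3. *Vertices $v,w\in N_a$ joined by a shortest path $v,c',c,w$.* The vertex $c$ is at distance 2 from $v$, so it is a child of $a$. Take $S_0=\{a,c\}$ and $S_1=\{c,c',v\}$. The set $\{a,v,c'\}$ is constrained in $Nb(\{v,w\})\cup\Pi$ and in $Nb(v)\cup\Pi$.

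This proves (ii), and also (i) for vertices of the same set $N_a$.

4. *Adjacent $v\in N_a$ and $w\in N_b$, where $a\ne b$, and $c\in Nb(w)\setminus Nb(v)$.* If $c\in N_b$, then $Nb(c)=Nb(w)$ contains $v$, which is false. So $S_0=\{b,c\}$ is free. If $c\in Nb(v')$ for some $v'\in N_a$, then $v'$ is within distance 3 of $v$, so $Nb(v')=Nb(v)$, which is again impossible. So $S_1=\{a,v,w,c\}$ is free. The set $\{a,b,v,w\}$ is constrained in $Nb(w)\cup\Pi$ and in $Nb(v)\cup\Pi$.

This completes the proof of (i).

For sufficiency, assume (i) and (ii). Multiplication of the kernels $p(x_\tau\mid x_\Pi)$ is an analytic embedding, since each kernel is an analytic function of the product. So it is enough to show that, for each $\tau$, the kernels satisfying (B1) and (B2) form a submanifold. We work on the vertex set $\tau\cup\Pi$.

First, (B1) is equivalent to

$$\lambda_S^{(S\cap\tau)\cup\Pi}=0\quad\text{whenever $S\cap\tau$ is disconnected.}\tag{5}$$

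For $\Pi=\emptyset$ this is due to Lupparelli, Marchetti & Bergsma (2009). Clearly (B1) implies (5). For the converse, take non-empty $\sigma,\sigma'$ as in (B1), and compare the margin of $p$ on $\sigma\cup\sigma'\cup\Pi$ with $p(x_\Pi)p(x_\sigma\mid x_\Pi)p(x_{\sigma'}\mid x_\Pi)$. By induction on $|\sigma\cup\sigma'|$, they have equal moments at the sets not containing $\sigma\cup\sigma'$. At the other sets both have interaction zero. Lemma 2.1 shows that they are equal.

Let $D_1,\dots,D_r$ be the connected components of $\bigcup_aN_a$, let $R$ be the rest of $\tau$, and put $M_k=Nb(D_k)\cup\Pi$. By (i), $Nb(v)=Nb(D_k)$ for every $v\in D_k$. So the statements (B2) for single vertices amount to

$$\lambda_S^{M_k}=0\quad\text{whenever $\{a,v\}\subseteq S\subseteq M_k$ for some $a\in\Pi$ and $v\in D_k\cap N_a$.}\tag{6}$$

These equations also give (B2) for every $\sigma\subseteq D_k\cap N_a$. For general $\sigma\subseteq N_a$, condition (ii) shows that the sets $Nb(D_k)$ with $D_k\cap\sigma\neq\emptyset$ are disjoint and have no edges between them. By (B1) they are mutually independent given $\Pi$. Hence $p(x_\sigma\mid x_{Nb(\sigma)\setminus\sigma},x_\Pi)$ is a product over these $k$ of factors that do not involve $x_a$. So (B1) and (B2) together are equivalent to (5) and (6).

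Now apply lemma 2.2 to the following sequence of margins: the sets $\sigma\cup\Pi$ with $\sigma\subseteq R$, in order of size; then $M_1,\dots,M_r$; then the sets $\sigma\cup\Pi$ with $\sigma\subseteq\tau$, in order of size. Since $Nb(D_k)\setminus D_k\subseteq R$, each set in (6) has $M(S)=M_k$. Since a subset of $Nb(D_k)$ meeting $D_k$ is connected, each set in (5) has $M(S)=(S\cap\tau)\cup\Pi$.

Choose interactions at these sets and moments at all others. Then (5) and (6) put certain coordinates of the chart equal to zero. Putting also $\mu_S=0$ for all non-empty $S\subseteq\Pi$ fixes the margin on $\Pi$, and identifies the set of kernels with an analytic submanifold. □

## 6. Discussion

For the graphs of theorems 4.4 and 5.1, smoothness is a property of the graph alone, and it can be tested at the uniform distribution of the binary table. In the smooth cases the model is a curved exponential family, so the likelihood ratio test against the saturated model has its usual $\chi^2$ limit under every distribution in the model.

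In the singular cases, the proof of proposition 2.4 shows that near $\pi$ the model is a proper analytic subset of $\mathscr N$. Its local dimension there is thus strictly smaller than the number obtained by counting free interactions. We have not determined the limiting distribution of the test at such points.

All our results concern models defined by conditional independence, for strictly positive distributions on finite state spaces. A system with hidden variables or a particular feedback mechanism may impose further restrictions, and we make no claim about the smaller models that result.

Theorem 4.4 is false for unrestricted graphs with four kinds of edges. Take two dotted paths $y_i\cdots c_i\cdots x_i$, $i=1,2$, with the arcs $x_1\leftrightarrow x_2$ and $c_1\leftrightarrow c_2$. Here (A2) fails. There are no arrows, and hence no fans or open loops. Corollary 3.2 still holds, as its proof does not use (A2). The sets $\{y_1,c_1\}$ and $\{c_1,x_1,x_2,y_2\}$ are free, while $\{y_1,x_1,x_2,y_2\}$ is constrained both in $V\setminus\{c_2\}$ and in $V\setminus\{c_1\}$. This is a conflict, so the model is singular. We do not know a complete criterion for graphs that are not admissible.
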